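# Self-normalized confidence bands for empirical distributions of graph statistics from one network with dependent edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charts of degrees, shared partners, clustering coefficients and geodesic distances are usually drawn from a single network. We show that the same network also bounds their error. Suppose each of the $T$ plotted values is computed by an algorithm that reads edge variables one at a time. Let $L$ be the largest number of these algorithms that read the same variable *on the observed network*. On $N$ nodes, the Kolmogorov error is then at most $C\log N\sqrt{L/T}$ with high probability. The algorithms may be arbitrarily adaptive, and the graph may have any density and heterogeneity. The constant depends only on a bound on the total influence of one edge on the others. The resulting confidence bands for degree, shared partner and clustering distributions are optimal in the worst case up to logarithms. We also prove consistency of geodesic distance distributions, and we cover ferromagnetic exponential random graph models with arbitrarily strong interactions, away from phase transitions.

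*Keywords:* confidence bands, decision trees, empirical distributions of graph statistics, exponential random graphs.

## 1. Introduction

Let $X$ be a simple undirected random graph on $N\ge3$ nodes. Consider statistics $Y_1,\dots,Y_M$ of $X$ with values in $\{0,\dots,p\}\cup\{\partial\}$, where $\partial$ means that no value is recorded. For the degree distribution, $Y_i$ is the degree of node $i$. For the edgewise shared partner distribution there is one statistic per pair of nodes. It equals the number of common neighbors if the pair is an edge, and $\partial$ otherwise.

For an interval $J\subseteq\{0,\dots,p\}$ put
$$
s(J)=\sum_{m=1}^M\mathbb 1(Y_m\in J),\qquad T=s(\{0,\dots,p\}),\qquad
\widehat F(J)=\frac{s(J)}T,\qquad F(J)=\frac{\mathbb E\,s(J)}{\mathbb E\,T},
$$
assuming $\mathbb E\,T>0$. When $\partial$ does not occur, $F=\mathbb E\widehat F$. We measure error by
$$
\|\widehat F-F\|=\max_J|\widehat F(J)-F(J)|,
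$$
which dominates both the Kolmogorov distance and the $\ell_\infty$ distance between probability vectors.

Stewart [1] asked when one network with dependent edges suffices to estimate $F$. He obtained $\ell_\infty$ bounds by assuming weak dependence among the events $\{Y_m=y\}$ themselves. A network model, however, specifies the dependence among edges, and passing from edges to statistics is the main difficulty. Even for independent edges, the bound in [1, Corollary 2] does not vanish in dense graphs. Geodesic distances, a standard diagnostic [2], are studied there only by simulation.

Two obstacles stand in the way. First, each of about $N^2/2$ edge variables can move the empirical degree distribution by $2/N$, so bounded differences give an error of order one. Second, a shared partner count or a geodesic distance can depend on far more edge variables than are needed to evaluate it on a given network. Which variables are needed is itself random.

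We overcome both by counting how often each variable is actually read. The contributions are:

1. A finite-sample confidence band for arbitrary graph statistics, under a condition on the edges alone. Given a bound on the dependence, its width is computed from the observed network (Theorems 1 and 2).
2. Explicit bounds for degree, shared partner, clustering and geodesic distance distributions. The first three have matching lower bounds up to logarithms (Corollaries 1–3 and Proposition 1).
3. Verification of the condition for ferromagnetic exponential random graph models at almost every parameter value (Theorem 3).

Section 1.1 reviews earlier work, Section 2 states the results, and Section 3 concludes. Proofs are in the Appendix.

### 1.1. Related work

For independent variables, Finner's inequality [3] and the read-$k$ inequality [4] control sums in which each variable enters at most $k$ terms. They handle degrees under independent edges, without our logarithmic loss. They require the variables used by each term to be fixed in advance.

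Adaptive reading of independent variables is studied in [5, 6], with bounds that deteriorate polynomially in the number of reads. Galicza and Pete [7] treat nonadaptive reading of several dependent systems, and point to adaptivity as an obstacle to going further. Our bound allows dependence and unlimited adaptivity together, and it involves only the reads made on the realized input. We know of no earlier bound of this kind.

Our main tool, Lemma 1, resembles the presampling and forbidden-set lemmas of [8, 9]. Their exceptional sets grow with the number of reads, whereas ours does not. The proof borrows several ideas:

- conditioning on a deviation event and coupling sequentially, from Marton [10];
- bounding the correlation of a decision tree with linear functions, as in [11, 12];
- revealing coordinates in random order, as in [13].

Our dependence condition is a total variation analogue of the conditional correlation bounds of Peyre [14].

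Empirical degree distributions of graphon models are studied in [15]. For exponential random graphs, concentration of Lipschitz functions and central limit theorems appear in [16, 17]. We use the structural results of [18, 19] and adapt the contraction arguments of [16, 20]. Recent finite-sample procedures for a single network concern structural parameters [21] or densities between groups [22].

## 2. Theoretical results

### 2.1. Explorations, weak dependence and an erasure lemma

Write $X$ as a function of $Z=(Z_1,\dots,Z_n)$, whose law $\mu$ is strictly positive on a finite product space. We call the coordinates *cells*. Unless stated otherwise, the cells are the $\binom N2$ edge variables. They may also be blocks of edges. Put $H_n=\sum_{j\le n}1/j\le1+\log n$.

**Definition 1.** An *exploration* reads distinct cells one at a time. It uses the values already read to choose the next cell or to stop. It *computes* a function if the values read always determine that function. Write $S(z)$ for the set of cells read on input $z$.

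Fix an exploration $S_m$ computing each $Y_m$. The *load* is
$$
L(z)=\max_e\#\{m:e\in S_m(z)\}.
$$
Let $t_\ell(z)$ be the least number of explorations that must be discarded so that the others have load at most $\ell$ on $z$. In particular, $t_\ell(z)=0$ if $\ell\ge L(z)$.

**Definition 2.** Let $\Gamma$ be a symmetric nonnegative $n\times n$ matrix with unit diagonal and row sums at most $\kappa$. A partial configuration $z_A$ is *regular* if, for all distinct $e,f\notin A$ and all values $a,a'$,
$$
d_{\rm TV}\big(\mu(Z_f\in\cdot\mid z_A,Z_e=a),\ \mu(Z_f\in\cdot\mid z_A,Z_e=a')\big)\le\Gamma_{ef}.
$$
Condition $W(\kappa)$ holds if, for some such $\Gamma$, every partial configuration is regular.

Independent cells satisfy $W(1)$, whatever their marginal laws. We do not require $\kappa$ to be close to one. The next definition also allows rare configurations with large influences.

**Definition 3.** A partial configuration is *$k$-safe* if every configuration obtained from it by changing or deleting at most $k$ entries is regular. Condition $W(\kappa,k,r)$ holds if there is a matrix $\Gamma$ as above with the following property. For every exploration of $Z$, with probability at least $1-r$, the configuration read so far is $k$-safe at every stage.

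Thus $W(\kappa)$ is $W(\kappa,\infty,0)$.

**Lemma 1 (erasure lemma).** *Assume $W(\kappa,k,r)$. Let $\mu(B)=\mathrm e^{-K}>0$ and $\eta\in(0,1]$. There is a probability space carrying $U\sim\mu(\cdot\mid B)$ and a random set of cells $\mathcal E$ with*
$$
\mathbb E|\mathcal E|\le 50\,\kappa\mathrm e^{\kappa}H_nK/\eta
$$
*and with the following property. For every exploration there is an event $\Omega$ with $\mathbb P(\Omega)\le\mathbb E|\mathcal E|/k+nr\mathrm e^K$ such that every $h\ge0$ computed by the exploration satisfies*
$$
\mathbb E\big[h(U)\,\mathbb 1\{S(U)\cap\mathcal E=\emptyset\}\,\mathbb 1_{\Omega^c}\big]
\le\big(\mathbb E\,h(Z)^{1+\eta}\big)^{1/(1+\eta)}.\tag{1}
$$

Under $W(\kappa)$ the event $\Omega$ is null. The lemma then says that an exploration can hardly detect the conditioning on $B$ unless it reads a cell of $\mathcal E$. One small set serves all explorations, however many cells they read. When the load is small, few explorations meet that set.

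### 2.2. Non-asymptotic confidence bands

**Theorem 1.** *Assume $W(\kappa)$, let $\alpha\in(0,1)$, and put*
$$
\Lambda_\ell=100\,\kappa\mathrm e^\kappa H_n\,\ell\,\log\frac{2M(p+1)^2}{\alpha}.
$$
*With probability at least $1-\alpha$, for all intervals $J$ and all $\ell\in\{1,\dots,M\}$,*
$$
|s(J)-\mathbb E\,s(J)|\le2t_\ell(Z)+2\sqrt{\Lambda_\ell\,\mathbb E\,s(J)}+2\Lambda_\ell.\tag{2}
$$
*On the same event, provided $T>0$,*
$$
\|\widehat F-F\|\le\min_{1\le\ell\le M}\left\{\frac{4t_\ell(Z)}T+8\sqrt{\frac{\Lambda_\ell}T}\right\}.\tag{3}
$$

Choosing $\ell=L(Z)$ shows that the observed ratio $T/L(Z)$ acts as an effective sample size, up to logarithms. Nothing is assumed about the load on other networks. A smaller $\ell$ lets one discard, after seeing the data, the explorations that crowd around hubs. Inequality (2) also gives narrower intervals for rare values.

**Theorem 2.** *Assume $W(\kappa,k,r)$ with $r\le\alpha/\{2nM^2(p+1)^2\}$. Then Theorem 1 holds with $\ell+M/k$ in place of the factor $\ell$ in $\Lambda_\ell$.*

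Below, $C_\kappa$ denotes a constant depending only on $\kappa$. The failure probabilities in the corollaries are summable. Hence, for bounded $\kappa$, the bounds hold almost surely for all large $N$.

### 2.3. Applications to degree distributions

**Corollary 1.** *Under $W(\kappa)$, with probability at least $1-N^{-2}$, the degree distribution satisfies*
$$
\|\widehat F-F\|\le C_\kappa\frac{\log N}{\sqrt N}.
$$

There is no condition on density or heterogeneity. Strong local dependence can also be absorbed into the cells. In the local dependence models used in [1], the subgraphs within and between blocks of nodes are independent. Taking these subgraphs as cells gives $\kappa=1$ and a load of at most twice the largest block size. Consistency follows when all blocks have size $o(N/\log^2N)$.

### 2.4. Applications to shared partner and clustering distributions

Let $d_{\max}$ be the largest observed degree. Let $c_{\max}$ be the largest observed number of common neighbors of two nodes. The local clustering coefficient of a node is the edge density among its neighbors, taken to be zero for degree below two. We label its possible values in increasing order.

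**Corollary 2.** *Under $W(\kappa)$, each of the following holds with probability at least $1-N^{-2}$.*

*(i) If $X$ has $T\ge1$ edges, the edgewise shared partner distribution satisfies*
$$
\|\widehat F-F\|\le C_\kappa\log N\sqrt{d_{\max}/T}.
$$

*(ii) The distribution of local clustering coefficients satisfies*
$$
\|\widehat F-F\|\le C_\kappa\log N\sqrt{(1+c_{\max})/N}.
$$

The shared partner chart is therefore reliable whenever every node carries a fraction $o(1/\log^2N)$ of the edges. The following example shows that the ratios in Corollaries 1 and 2 cannot be improved in general.

**Proposition 1.** *Take $b$ disjoint copies of $K_{2,c}$. In each copy, independently with probability $w$, join the two nodes of the first part. Consider the degree distribution when $c=0$, or the shared partner or clustering distribution when $c\ge2$. Suppose a confidence interval for $F(\{0\})$ has coverage at least $0.9$ for every $w\in(0,1)$. Then at $w=1/2$ its length is at least $1/(5\sqrt b)$ with probability at least $0.4$.*

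In these three cases $1/b$ has the order of $1/N$, $d_{\max}/T$ and $c_{\max}/N$, respectively.

### 2.5. Applications to geodesic distance distributions

Here we use the full adaptivity allowed by Theorem 1, computing each distance by a search from both endpoints.

**Corollary 3.** *Assume $W(\kappa)$ and*
$$
0<q_-\le\mathbb P(X_e=1\mid\text{all other edge variables})\le q_+\le1/2
$$
*for every pair $e$. Fix $D\in\{1,\dots,N\}$ and let $Y_{\{s,t\}}=\min\{\operatorname{dist}(s,t),D+1\}$. With probability at least $1-4N^{-2}$,*
$$
\|\widehat F-F\|\le C_\kappa D\log^2N\,\Big\{N^{-1/2}+(q_+^2/q_-)^{1/4}\Big\}.
$$

Take $D$ polylogarithmic, which covers the distances of small-world networks. If $q_-$ and $q_+$ have order $1/N$, the error is at most $N^{-1/4+o(1)}$. Consistency persists when expected degrees range from a constant to $N^{1/2-\delta}$, for any $\delta>0$. No exchangeability or limiting kernel is needed. We do not claim that this rate is optimal.

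### 2.6. Discussion of the weak dependence conditions

Some bound on dependence must be supplied, because one network cannot distinguish a model from a mixture having that model as a component. Our conditions can be checked from the model.

**Proposition 2.** *Let $\mathsf C$ be symmetric and nonnegative, with zero diagonal and row sums at most $\rho<1$. Suppose that changing $Z_f$ moves the conditional law of $Z_e$, given all other cells, by at most $\mathsf C_{ef}$ in total variation. Then $W(1/(1-\rho))$ holds.*

For a function of a graph, let $\nabla_e$ denote its value with the pair $e$ present minus its value with $e$ absent. If $\mu(x)\propto\exp\mathcal H(x)$, we may take $\mathsf C_{ef}=\frac14\max_x|\nabla_e\nabla_f\mathcal H(x)|$. The factor $1/4$ can be replaced by $q_+$ when all conditional edge probabilities are at most $q_+$. Dyad-specific linear terms, such as sociality or covariate effects, do not affect the second differences.

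Theorem 2 reaches models with much stronger interactions. Let $G_1$ be a single edge, and let $G_2,\dots,G_{j_0}$ be fixed graphs with at least two edges. Write $e_j$ for the number of edges of $G_j$ and $t(G,x)$ for the homomorphism density. Put
$$
\mathcal H(x)=N^2\sum_j\beta_jt(G_j,x),\qquad
\Psi(u)=\sum_j\beta_ju^{e_j}-\tfrac12\{u\log u+(1-u)\log(1-u)\}.
$$

**Theorem 3.** *Let $\mu\propto\exp\mathcal H$ with $\beta_2,\dots,\beta_{j_0}\ge0$. Suppose $\Psi$ has a unique maximizer $u_*$ on $[0,1]$, and $\Psi''(u_*)<0$. Then there are constants $\kappa,c,C>0$ such that, for all large $N$, condition $W(\kappa,\lfloor cN\rfloor,\mathrm e^{-cN})$ holds. Moreover, with probability at least $1-3N^{-2}$, the degree and edgewise shared partner distributions both satisfy*
$$
\|\widehat F-F\|\le C\frac{\log N}{\sqrt N}.
$$
*For any fixed $\beta_2,\dots,\beta_{j_0}\ge0$, the assumption on $\Psi$ holds for all but countably many $\beta_1$.*

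## 3. Conclusions

Under a condition on the edges alone, the accuracy of a network chart is controlled by how many of its entries read the same variable. This number can be computed from the network that produced the chart.

The explicit constants are large, so the bands are conservative at moderate sizes. We do not know whether the factor $H_n$ in Lemma 1 is necessary, or whether the dependence on $\kappa$ can be made polynomial. The optimal rate for geodesic distances also remains open.

## Appendix: Proofs of theoretical results

### Proof of Lemma 1

Put
$$
\lambda=2H_n/\eta\ge2,\qquad\varepsilon=\frac1{6\lambda\kappa}\le\frac1{12},\qquad\tau=8\lambda\kappa^2.
$$
We first couple $U$ to a configuration $U'$ generated from $\mu$ by small tilts. We then erase the cells where they disagree, together with enough further cells to offset the tilts.

**Step 1: the configuration $U'$.** Let $\nu=\mu(\cdot\mid B)$ and $U\sim\nu$. Let $\pi$ be an independent uniform ordering of the cells. Put $A_i=\{\pi_1,\dots,\pi_i\}$ and $n_i=n-i+1$. We construct $U'$ in this order, and let $\mathcal F_i$ be generated by $\pi_1,\dots,\pi_i$, $U_{A_i}$ and $U'_{A_i}$.

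At step $i$ write $A=A_{i-1}$. For $e\notin A$, let $\nu_{i,e}$, $\mu_{i,e}$ and $\mu'_{i,e}$ be the laws of cell $e$ under $\nu(\cdot\mid U_A)$, $\mu(\cdot\mid U_A)$ and $\mu(\cdot\mid U'_A)$. Let $v_{i,e}=\nu_{i,e}/\mu_{i,e}$, and let $\varphi_{i,e}$ be $v_{i,e}-1$ clipped to $[-\varepsilon,\varepsilon]$. For $e\in A$ put $\varphi_{i,e}=0$. Define the probability measure
$$
\nu'_{i,e}=\{1+\varphi_{i,e}-\mu'_{i,e}(\varphi_{i,e})\}\,\mu'_{i,e}.
$$
For $e=\pi_i$, draw $U'_e$ given $U_e$, using fresh randomness, so that $(U_e,U'_e)$ is a maximal coupling of $\nu_{i,e}$ and $\nu'_{i,e}$. The law of $U$ given $\mathcal F_i$ remains $\nu(\cdot\mid U_{A_i})$.

Let $d_{i,e}=\mathrm{KL}(\nu_{i,e}\|\mu_{i,e})$. The chain rule gives
$$
\sum_i\mathbb E\,d_{i,\pi_i}=\sum_i\frac1{n_i}\,\mathbb E\sum_{e\notin A_{i-1}}d_{i,e}=\mathrm{KL}(\nu\|\mu)=K.\tag{4}
$$

We use the standard inequality
$$
v\log v-v+1\ge\frac{3(v-1)^2}{2(v+2)},\qquad v\ge0.
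$$
Its right side is at least $v\varphi^2/3$, because $v(v+2)\le9/2$ for $v\le1+\varepsilon$, and $v(v+2)/(v-1)^2$ decreases for $v>1$. It is also at least $\varepsilon|v-1-\varphi|$, because for $x=|v-1|>\varepsilon$ we have $\varepsilon(x-\varepsilon)(3+x)\le(3/4+\varepsilon)x^2$. Integration against $\mu_{i,e}$ yields
$$
\nu_{i,e}(\varphi_{i,e}^2)\le3d_{i,e},\qquad
\mu_{i,e}\big(|v_{i,e}-1-\varphi_{i,e}|\big)\le d_{i,e}/\varepsilon.\tag{5}
$$

**Step 2: counting disagreements.** Consider the intermediate measure $\{1+\varphi_{i,e}-\mu_{i,e}(\varphi_{i,e})\}\mu_{i,e}$. By (5), its distance from $\nu_{i,e}$ is at most $d_{i,e}/\varepsilon$. Omitting subscripts, its difference from $\nu'_{i,e}$ is
$$
\{1+\varphi-\mu(\varphi)\}(\mu-\mu')+\{\mu'(\varphi)-\mu(\varphi)\}\mu'.
$$
Therefore
$$
d_{\rm TV}(\nu_{i,e},\nu'_{i,e})\le d_{i,e}/\varepsilon+(1+3\varepsilon)\,d_{\rm TV}(\mu_{i,e},\mu'_{i,e}).\tag{6}
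$$

Call step $i$ *active* if $U_{A_0},\dots,U_{A_{i-1}}$ are $k$-safe and at most $k$ disagreements between $U$ and $U'$ have occurred earlier. Let $\mathcal D$ be the set of disagreements created at active steps. At an active step, all earlier disagreements belong to $\mathcal D$. Changing them one at a time and using safety gives
$$
d_{\rm TV}(\mu_{i,e},\mu'_{i,e})\le\sum_{f\in\mathcal D\cap A_{i-1}}\Gamma_{fe}.
$$

Write $\prec$ for the order $\pi$. Put $a_e=\mathbb P(e\in\mathcal D\mid\pi)$ and $b_{\pi_i}=\mathbb E(d_{i,\pi_i}\mid\pi)/\varepsilon$. By (6), $a_e\le b_e+(1+3\varepsilon)\sum_{f\prec e}\Gamma_{fe}a_f$. Iterating,
$$
\sum_ea_e\le\sum_fb_f\sum_{j\ge0}(1+3\varepsilon)^j
\sum_{f\prec e_1\prec\dots\prec e_j}\Gamma_{fe_1}\cdots\Gamma_{e_{j-1}e_j}.
$$
The number $b_f$ depends only on the ordering up to $f$. Given that part of the ordering, $j$ specified later cells appear in a specified order with probability $1/j!$. The off-diagonal row sums of $\Gamma$ are at most $\kappa-1$. Hence (4) gives
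$$
\mathbb E|\mathcal D|\le\frac K\varepsilon\,\mathrm e^{(1+3\varepsilon)(\kappa-1)}\le6\lambda\kappa\,\mathrm e^{\kappa-3/4}K.\tag{7}
$$

**Step 3: padding and erasure.** Reading a cell reveals information about other cells. We account for this by adding random extra reads.

Increase the diagonal of $\Gamma/\kappa$ to obtain a symmetric stochastic matrix $P$. Put $\xi_e=\sum_{j\ge0}2^{-j-1}P^j(e,\cdot)$. Then
$$
\sum_g\xi_e(g)\Gamma_{gf}\le2\kappa\,\xi_e(f),\qquad\sum_e\xi_e(f)=1.\tag{8}
$$
Independently for each $e$, generate a list $\omega_e$ as follows. Choose $j\ge0$ with probability $2^{-j-1}$, take $j$ steps of $P$ from $e$, and append the endpoint. Repeat until $j=0$ has been chosen. The list ends with $e$, each new entry has conditional law $\xi_e$, and the expected number of entries equal to $f$ is $2\xi_e(f)$. The lists $\omega$ are independent of everything constructed so far.

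The *padded* version of an exploration reads through $\omega_e$ whenever the original requests $e$. An entry that is already known reveals nothing new. Its set of cells is $S^+=\bigcup_{e\in S}\omega_e$.

Define
$$
c_e=\tau\sum_i\varphi_{i,e}(U_e)^2/n_i.
$$
Using fresh independent coins, put $e$ in a set $\mathcal E_1$ with probability $1-\exp(-c_e)$. By (4) and (5), $\mathbb E|\mathcal E_1|\le3\tau K$. Finally, let
$$
\mathcal E=\{e:\omega_e\text{ meets }\mathcal D\cup\mathcal E_1\}.
$$
This set contains $\mathcal D$ and does not depend on the exploration. By (7), (8) and $\kappa\le\mathrm e^{\kappa-1}$,
$$
\mathbb E|\mathcal E|\le2\lambda\kappa K\,(24\kappa+6\mathrm e^{\kappa-3/4})\le25\lambda\kappa\mathrm e^\kappa K,
$$
which is the stated size bound.

**Step 4: an exponential inequality.** Fix an exploration. Let $\langle\cdot\rangle_i$ denote integration over $z\sim\mu(\cdot\mid U'_{A_i})$ and independent lists $\omega$, with $\mathcal F_i$ held fixed. Define
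$$
G_i(z)=\sum_{e\notin A_{i-1}}\{\varphi_{i,e}(z_e)-\mu'_{i,e}(\varphi_{i,e})\},\qquad
Q_i(z,\omega)=\sum_{e\in S^+}\varphi_{i,e}(z_e)^2.
$$
Let $\overline G_i$ be the conditional expectation of $G_i$ under $\langle\cdot\rangle_{i-1}$ given the padded transcript, including the lists used. Let $R_i$ be the event that every stage of the padded exploration is regular, when the cells of $A_{i-1}$ count as known from the start. We claim that
$$
\big\langle\mathbb 1_{R_i}\exp\{\lambda(\overline G_i-\tau Q_i)\}\big\rangle_{i-1}\le1.\tag{9}
$$

Condition on a regular stage. For each unknown cell $f$, let $\sigma_f^2$ be the conditional mean of $\varphi_{i,f}(z_f)^2$.

For distinct unknown cells $e,f$, conditional expectation from functions of one cell to functions of the other multiplies oscillation by at most $\Gamma_{ef}$. The composition of the two directions therefore has eigenvalues at most $\Gamma_{ef}^2$ on centered functions. The two operators are adjoint, so each has $L^2$ norm at most $\Gamma_{ef}$ on centered functions.

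Let $\Delta_e$ be the increment of the conditional mean of $G_i$ caused by reading an unknown cell $e$. It is centered, and the preceding bounds give
$$
|\Delta_e|\le2\varepsilon\kappa,\qquad
\mathbb E\Delta_e^2\le\Big(\sum_f\Gamma_{ef}\sigma_f\Big)^2\le\kappa\sum_f\Gamma_{ef}\sigma_f^2,
$$
with sums over unknown $f$.

Let $\xi$ be the law of the next list entry. Let $\Delta$ and $\Delta Q$ be the resulting increments of the conditional mean and of the running sum $Q_i$. By (8),
$$
\mathbb E\Delta^2\le2\kappa^2\sum_f\xi(f)\sigma_f^2=2\kappa^2\,\mathbb E\Delta Q.
$$
Put $y=\lambda\Delta-\lambda\tau\Delta Q$. Then $y\le1/3$. Since $0\le\Delta Q\le\varepsilon^2$ and $\lambda\tau\varepsilon^2=2/9$,
$$
\mathbb E\,\mathrm e^y\le1+\mathbb Ey+\mathbb Ey^2
\le1-\lambda\tau\Big(1-\frac12-\frac49\Big)\mathbb E\Delta Q\le1.
$$
The exponential process, stopped at the first irregular stage, is thus a supermartingale starting at one. The padded exploration ends almost surely, so Fatou's lemma proves (9).

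**Step 5: interpolation.** Put $w_0=1$ and
$$
w_i=w_{i-1}\mathbb 1_{R_i}\exp(-\tau Q_i/n_i).
$$
As a function of $(z,\omega)$, the weight $w_i$ is determined by $\mathcal F_{i-1}$. Given $z_{A_{i-1}}$, both $w_i$ and $h$ are functions of the padded transcript.

Averaging over $\pi_i$ and over $U'_{\pi_i}\sim\nu'_{i,\pi_i}$ gives, for $t\ge1$,
$$
\begin{aligned}
\mathbb E\big[\langle h^tw_i\rangle_i\mid\mathcal F_{i-1}\big]
&=\langle h^tw_i(1+G_i/n_i)\rangle_{i-1}
=\langle h^tw_i(1+\overline G_i/n_i)\rangle_{i-1}\\
&\le\big\langle h^tw_{i-1}\mathbb 1_{R_i}\exp\{(\overline G_i-\tau Q_i)/n_i\}\big\rangle_{i-1}.
\end{aligned}
$$
Define $q_i$ by $1/q_i=1-1/(\lambda n_i)$. By Hölder's inequality, (9) and $w_{i-1}\le1$, the last expression is at most $\langle h^{tq_i}w_{i-1}\rangle_{i-1}^{1/q_i}$.

Take expectations, use Jensen's inequality, and iterate from $i=n$ down to $i=1$. With $q=\prod_iq_i$ we obtain
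$$
\mathbb E[h(U')w_n(U',\omega)]\le\|h\|_{L^q(\mu)}\le\|h\|_{L^{1+\eta}(\mu)}.\tag{10}
$$
The last step uses $1/q\ge1-H_n/\lambda=1-\eta/2\ge1/(1+\eta)$.

**Step 6: returning to $U$.** For each $i\le n$, consider the randomized exploration that reads $\pi_1,\dots,\pi_{i-1}$ and then runs the padded exploration. Let $\Omega'$ be the event that one of these meets a stage that is not $k$-safe on $U$. Since $(\pi,\omega)$ is independent of $U$ and $\nu\le\mathrm e^K\mu$, we have $\mathbb P(\Omega')\le nr\mathrm e^K$. Put $\Omega=\Omega'\cup\{|\mathcal E|>k\}$. Markov's inequality gives the stated bound on $\mathbb P(\Omega)$.

Let $V$ be the event that $\Omega'$ fails, $|\mathcal D|\le k$, and $S^+(U,\omega)\cap\mathcal D=\emptyset$. The event in (1) implies both $V$ and $S^+(U,\omega)\cap\mathcal E_1=\emptyset$.

On $V$, the set $\mathcal D$ contains every disagreement, since otherwise it would contain the first $k+1$ of them. The padded transcripts on $U$ and $U'$ therefore coincide, and $h(U)=h(U')$. Safety implies that every $R_i$ holds for $(U',\omega)$.

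Given everything except the coins defining $\mathcal E_1$, the probability that $S^+$ avoids $\mathcal E_1$ is $\exp(-\sum_{e\in S^+}c_e)$. On $V$ this equals $w_n(U',\omega)$. Thus (10) implies (1). ∎

### Proof of Theorems 1 and 2

It suffices to prove Theorem 2. Put $K_0=\log\{2M(p+1)^2/\alpha\}$, so that $Mnr\mathrm e^{K_0}\le1$. Fix $J$, $\ell$ and a sign. Write $\sigma=\mathbb E\,s(J)$ and $\Lambda=\Lambda_\ell$, and let
$$
B=\big\{\pm(s(J)-\sigma)>2t_\ell+2\sqrt{\Lambda\sigma}+2\Lambda\big\}.
$$
Suppose that $\mu(B)\ge\mathrm e^{-K_0}$, and apply Lemma 1.

Let $O_m$ be the event that $S_m(U)$ meets $\mathcal E$ or that the exceptional event of the $m$th exploration occurs. At most $t_\ell(U)+\ell|\mathcal E|$ explorations meet $\mathcal E$. Hence
$$
\sum_m\mathbb P(O_m)\le\mathbb E\,t_\ell(U)+(\ell+M/k)\,\mathbb E|\mathcal E|+1
\le\mathbb E\,t_\ell(U)+\frac\Lambda{2\eta}+1.\tag{11}
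$$

Let $\chi=\mathbb 1(Y_m\in J)$, $u=\mu(\chi)$ and $q=1+\eta$. By concavity and the inequality $2^q\le1+q^2$ on $[1,2]$,
$$
\|1+\chi\|_q\le1+u(2^q-1)/q\le1+(1+\eta)u,\qquad
\|1-\chi\|_q\le1-u/q\le1-(1-\eta)u.
$$
Applying (1) to $1+\chi$ and to $1-\chi$ gives
$$
|\mathbb E\chi(U)-u|\le\eta u+2\mathbb P(O_m).
$$

Sum over $m$ and use (11). The mean of $\pm(s(J)-\sigma)-2t_\ell$ under $\mu(\cdot\mid B)$ is then at most $\eta\sigma+\Lambda/\eta+2$. For $\eta=\min\{1,\sqrt{\Lambda/\sigma}\}$ this is at most $2\sqrt{\Lambda\sigma}+2\Lambda$, because $\Lambda\ge2$. This contradicts the definition of $B$.

Thus $\mu(B)<\mathrm e^{-K_0}$. A union bound over at most $2M(p+1)^2$ choices proves (2).

For (3), put $\overline T=\mathbb E\,T$ and $\delta=2t_\ell+2\sqrt{\Lambda\overline T}+2\Lambda$. By (2), both $|s(J)-\sigma|$ and $|T-\overline T|$ are at most $\delta$. Also
$$
\widehat F(J)-F(J)=\frac{s(J)-\sigma-F(J)(T-\overline T)}T
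=\frac{s(J)-\sigma-\widehat F(J)(T-\overline T)}{\overline T}.
$$
Therefore
$$
\|\widehat F-F\|\le\frac{2\delta}{\max\{T,\overline T\}}\le\frac{4t_\ell}T+4\sqrt{\frac\Lambda T}+\frac{4\Lambda}T.
$$
This proves (3) when $\Lambda\le T$. When $\Lambda>T$ the bound in (3) exceeds one. ∎

### Proof of Corollaries 1 and 2

To compute a degree, read all pairs containing the node. The load is $2$.

To compute the shared partner statistic of $\{i,j\}$, read $X_{ij}$. If it equals one, read all pairs containing $i$ or $j$. A pair $\{u,v\}$ is read only by its own exploration and by those of edges incident to $u$ or $v$. Hence $L\le1+2d_{\max}$.

To compute a clustering coefficient, read all pairs containing the node, and then all pairs of its neighbors. A pair is read only for its two endpoints and for their common neighbors. Hence $L\le2+c_{\max}$.

In each case $n$, $M$ and $p$ are at most $N^3$. Apply (3) with $\ell=L(Z)$ and $\alpha=N^{-2}$. ∎

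### Proof of Proposition 1

For degrees and clustering coefficients, $F(\{0\})=1-w$. For shared partners, $F(\{0\})=2c(1-w)/(2c+w)$. In every case the derivative in $w$ has absolute value at least $4/5$.

Compare $w=1/2$ with $w'=1/2+1/(4\sqrt b)$. The targets differ by at least $1/(5\sqrt b)$. The relative entropy of the second law with respect to the first is at most $1/4$, so their total variation distance is below $0.36$ by Pinsker's inequality. At $w=1/2$ the interval therefore contains both targets with probability at least $1-0.1-0.1-0.36>0.4$. ∎

### Proof of Corollary 3

Let $\mathcal B(s,a)$ be the ball of radius $a$ around $s$. For distinct $s,t$, start with $a=b=0$. While $\mathcal B(s,a)$ and $\mathcal B(t,b)$ are disjoint and $a+b<D$, choose the smaller ball. *Scan* its nodes, meaning read all pairs containing them, and increase its radius by one. The balls intersect exactly when $\operatorname{dist}(s,t)\le a+b$, so this computes $Y_{\{s,t\}}$.

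*Which nodes are scanned.* Fix $s,t$ and radii $a',b'$. Condition on all spheres around $s$ and $t$ up to these radii, and suppose the two balls are disjoint. This conditioning does not involve the pairs between the two outermost spheres. If there are $m$ such pairs, all are absent with probability at most $\mathrm e^{-q_-m}$. By a union bound, outside an event of probability $N^{-2}$, any two such spheres with no edge between them have product of sizes at most $6\log N/q_-$.

Suppose the search scans $\mathcal B(s,a)$ with $a\ge1$. Take the largest sphere in $\mathcal B(s,a-1)$ and the largest sphere in $\mathcal B(t,b)$. Each has at least $|\mathcal B(s,a-1)|/D$ nodes. No edge joins them, since $\operatorname{dist}(s,t)>a+b$. Therefore
$$
|\mathcal B(s,a-1)|\le R:=D\sqrt{6\log N/q_-}.
$$

Let $\mathcal C_u$ be the set of nodes $s$ such that $\operatorname{dist}(s,u)\le D$ and at most $R$ nodes are strictly nearer to $s$ than $u$ is. We have shown that the search for $\{s,t\}$ scans $u$ only if $s$ or $t$ lies in $\mathcal C_u$. Outside the exceptional event,
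$$
L\le2N\max_u|\mathcal C_u|.\tag{12}
$$

*The size of $\mathcal C_u$.* Put $\gamma=D(1+2NRq_+)$. We claim that, for $j\ge1$,
$$
\mathbb E|\mathcal C_u|^j\le j\gamma\,\mathbb E|\mathcal C_u|^{j-1}.\tag{13}
$$
Define canonical geodesics to $u$ by always moving to the least-labelled neighbor nearer to $u$. Given $s_1,\dots,s_j\in\mathcal C_u$, let $\mathcal T$ consist of $u$ and the nodes on the canonical geodesics from $s_1,\dots,s_{j-1}$. Then $|\mathcal T|\le jD$. Tuples with $s_j\in\mathcal T$ contribute at most $jD\,\mathbb E|\mathcal C_u|^{j-1}$.

Otherwise, the geodesic from $s_j$ first enters $\mathcal T$ through an edge $\{v',v\}$, with $v'\notin\mathcal T$ and $v\in\mathcal T$. Delete this edge. Distances can only increase, and the earlier geodesics remain intact. Hence $s_1,\dots,s_{j-1}$ remain in $\mathcal C_u$ and have the same canonical geodesics.

In the new graph, the ball around $s_j$ of radius $\operatorname{dist}(s_j,v')$ has at most $R$ nodes. For each $s_j$, at most $R$ nodes $v'$ have this property. Given the new graph and $s_1,\dots,s_{j-1}$, there are thus at most $NRjD$ choices of $(s_j,v',v)$, and each determines the original graph. The original graph is at most $q_+/(1-q_+)\le2q_+$ times as likely as the new one. This proves (13).

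It follows that $\mathbb E\exp\{|\mathcal C_u|/(2\gamma)\}\le2$. Hence $\max_u|\mathcal C_u|\le6\gamma\log N$ with probability at least $1-2N^{-2}$. Insert this into (12), and apply (3) with $\ell=L(Z)$, $T=\binom N2$ and $\alpha=N^{-2}$. ∎

### Proof of Proposition 2

Compare the laws of the cells outside $A\cup\{e\}$ under two values of $Z_e$. Dobrushin's comparison theorem [23, Theorem 8.20] bounds the total variation distance between their marginals at $f$ by $\sum_{j\ge1}(\mathsf C^j)_{ef}$. Use these numbers as the off-diagonal entries of $\Gamma$. Its row sums are at most $1/(1-\rho)$. ∎

### Proof of Theorem 3

Constants may depend on the model and change between occurrences, and $N$ is large.

**Typical graphs.** Consider the graphs $G_j$, $j\ge2$, and all graphs obtained from them by deleting one edge. Let $\mathbb X_\delta$ be the set of $x$ such that, for each such $G$ and every pair $f$,
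$$
\big|N^2\nabla_ft(G,x)-2e(G)u_*^{e(G)-1}\big|\le\delta,
$$
where $e(G)$ is the number of edges. We use the following known result: under our assumptions, $\mu(\mathbb X_\delta^c)\le\mathrm e^{-c_\delta N}$ for each $\delta>0$, some $c_\delta>0$ and all large $N$. This is [19, Theorem 4.5], combined with the cut-metric concentration of [18] stated in [19, Theorem 1.3].

Counting maps whose image contains two distinct pairs $f,g$ gives
$$
0\le N^2\nabla_f\nabla_gt(G,x)\le
\begin{cases}C/N,&f\cap g\ne\emptyset,\\ C/N^2,&f\cap g=\emptyset.\end{cases}\tag{14}
$$
These second differences increase with $x$. An injective map sends at most one edge of $G$ to $f$, and noninjective maps have lower order. Hence
$$
\sum_{f\ne g}N^2\nabla_f\nabla_gt(G,x)\le\sum_{a\in E(G)}N^2\nabla_gt(G-a,x)+C/N.\tag{15}
$$

The conditions $\Psi'(u_*)=0$ and $\Psi''(u_*)<0$ read
$$
2\sum_j\beta_je_ju_*^{e_j-1}=\log\frac{u_*}{1-u_*},\qquad
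2u_*(1-u_*)\sum_j\beta_je_j(e_j-1)u_*^{e_j-2}<1.\tag{16}
$$
Let $P_f(x)$ be the conditional probability of the edge $f$ given the rest of $x$. It is the logistic function of $\nabla_f\mathcal H(x)$. For $x\le y$, both in $\mathbb X_\delta$, the mean value theorem and monotonicity give
$$
P_f(y)-P_f(x)\le\sum_{g\ne f}a_{fg}(y)\mathbb 1(x_g\ne y_g),\qquad
a_{fg}(y)=\{u_*(1-u_*)+C\delta\}\nabla_f\nabla_g\mathcal H(y).
$$
By (15) and (16), we may fix $\delta$ so small that $\sum_{f\ne g}a_{fg}(y)\le\rho<1$ on $\mathbb X_\delta$. The $a_{fg}$ also satisfy the bounds in (14).

**Regularity.** Suppose $\mu(\mathbb X_\delta^c\mid z_A)\le N^{-6}$, and fix $e\notin A$. The differences $\nabla_f\mathcal H$ are uniformly bounded, so conditioning further on $X_e$ increases this probability by at most a constant factor.

Since the second differences of $\mathcal H$ are nonnegative, Holley's theorem [24] couples the laws given $X_e=0$ and $X_e=1$ as $x\le y$. Put $\gamma_f=\mathbb P(x_f\ne y_f)$. Then $\gamma_e=1$, and $\gamma_f=0$ for $f\in A$. For the remaining pairs, $\gamma_f=\mathbb E\{P_f(y)-P_f(x)\}$. Setting $a_{fg}=0$ off $\mathbb X_\delta$, we obtain for all $f\ne e$
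$$
\gamma_f\le\mathbb E\sum_{g\ne f}a_{fg}(y)\mathbb 1(x_g\ne y_g)+CN^{-6}.\tag{17}
$$

Summing over $f\ne e$ gives $\sum_f\gamma_f\le2/(1-\rho)$. By (14) and (17), it follows that $\gamma_f\le C/N$ for $f\ne e$.

Next fix a node $v\notin e$, and sum (17) over pairs containing $v$. If $v\notin g$, then $\sum_{f\ni v}a_{fg}\le C/N$. Therefore
$$
\sum_{f\ni v}\gamma_f\le\rho\sum_{g\ni v}\gamma_g+C/N,
$$
and so $\sum_{f\ni v}\gamma_f\le C/N$. Using (17) once more gives $\gamma_f\le C/N^2$ whenever $f$ is disjoint from $e$.

Thus $z_A$ is regular for the matrix whose off-diagonal entries are $C/N$ on intersecting pairs and $C/N^2$ on disjoint pairs. Its row sums are bounded by a constant $\kappa$.

**Safety.** Let $b$ be a constant bounding all $|\nabla_f\mathcal H|$, and let $k=\lfloor cN\rfloor$. For small $c$, (14) shows that changing at most $k$ pairs takes $\mathbb X_{\delta/2}$ into $\mathbb X_\delta$.

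If $z'$ is obtained from $z_A$ by at most $k$ changes or deletions, the conditional laws of $X_{A^c}$ given $z'$ and given $z_A$ have likelihood ratio at most $\mathrm e^{2bk}$. Hence
$$
\mu(\mathbb X_\delta^c\mid z')\le\mathrm e^{2bk}\mu(\mathbb X_{\delta/2}^c\mid z_A).\tag{18}
$$
Choose $c_1>0$ with $\mu(\mathbb X_{\delta/2}^c)\le\mathrm e^{-2c_1N}$. Along any exploration, the conditional probability of $\mathbb X_{\delta/2}^c$ is a martingale. By the maximal inequality, it stays below $\mathrm e^{-c_1N}$ with probability at least $1-\mathrm e^{-c_1N}$. If $c\le c_1$ and $2bc\le c_1/2$, then (18) shows that every stage is $k$-safe on this event. This proves $W(\kappa,k,\mathrm e^{-cN})$.

**The two distributions.** Apply Theorem 2 with $\alpha=N^{-2}$ and $\ell=L(Z)$. For degrees, $\ell+M/k=O(1)$ and $T=N$. For shared partners, $\ell+M/k=O(N)$. Conditional edge probabilities are bounded below, so $T\ge N^2/C$ except with probability exponentially small in $N^2$. Both bounds follow.

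Finally, maximizers of $\Psi$ are monotone in $\beta_1$, so uniqueness fails for at most countably many $\beta_1$. The function $\Psi''$ does not depend on $\beta_1$ and has finitely many zeros in $(0,1)$. Each zero is a stationary point of $\Psi$ for exactly one value of $\beta_1$. ∎

## References

1. J. R. Stewart, Consistency of empirical distributions of sequences of graph statistics in networks with dependent edges, arXiv:2404.11438.
2. D. R. Hunter, S. M. Goodreau, M. S. Handcock, Goodness of fit of social network models, *J. Amer. Statist. Assoc.* 103 (2008).
3. H. Finner, A generalization of Hölder's inequality and some probability inequalities, *Ann. Probab.* 20 (1992).
4. D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan, A tail bound for read-$k$ families of functions, arXiv:1205.1478.
5. C. Beck, R. Impagliazzo, S. Lovett, Large deviation bounds for decision trees and sampling lower bounds for AC0-circuits, *FOCS* (2012).
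6. Y. Alekseev, M. Göös, et al., Sampling permutations with cell probes is hard, arXiv:2512.02724.
7. P. Galicza, G. Pete, Sparse reconstruction in spin systems II: Ising and other factor of IID measures, arXiv:2406.09232.
8. D. Unruh, Random oracles and auxiliary input, *CRYPTO* (2007).
9. A. Grinberg, R. Shaltiel, E. Viola, Indistinguishability by adaptive procedures with advice, and lower bounds on hardness amplification proofs, *FOCS* (2018).
10. K. Marton, Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration, *Ann. Probab.* 24 (1996).
11. R. O'Donnell, R. A. Servedio, Learning monotone decision trees in polynomial time, *SIAM J. Comput.* 37 (2007).
12. O. Schramm, J. E. Steif, Quantitative noise sensitivity and exceptional times for percolation, *Ann. of Math.* 171 (2010).
13. R. Eldan, A. Wigderson, P. Wu, An optimal "it ain't over till it's over" theorem, *STOC* (2023).
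14. R. Peyre, Tensorizing maximal correlations, arXiv:1004.1602.
15. J.-F. Delmas, J.-S. Dhersin, M. Sciauveau, Asymptotic for the cumulative distribution function of the degrees and homomorphism densities for random graphs sampled from a graphon, arXiv:1807.09989.
16. S. Ganguly, K. Nam, Sub-critical exponential random graphs: concentration of measure and some applications, *Trans. Amer. Math. Soc.* 377 (2024).
17. S. Mukherjee, V. Winstein, Approximate FKG inequalities for phase-bound spin systems, with applications to central limit theorems for exponential random graphs, arXiv:2601.07169.
18. S. Chatterjee, P. Diaconis, Estimating and understanding exponential random graph models, *Ann. Statist.* 41 (2013).
19. G. Bresler, D. Nagaraj, E. Nichani, Metastable mixing of Markov chains: efficiently sampling low temperature exponential random graphs, *Ann. Appl. Probab.* 34 (2024). Theorem numbers refer to arXiv:2208.13153.
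20. S. Bhamidi, G. Bresler, A. Sly, Mixing time of exponential random graphs, *Ann. Appl. Probab.* 21 (2011).
21. W. Y. Gao, M. Li, Single-network finite-sample inference in strategic network formation models, arXiv:2607.27505.
22. E. Auerbach, J. Auerbach, S. McKenzie, Post-selection inference for network structure, arXiv:2607.00312.
23. H.-O. Georgii, *Gibbs Measures and Phase Transitions*, 2nd ed., de Gruyter (2011).
24. R. Holley, Remarks on the FKG inequalities, *Comm. Math. Phys.* 36 (1974).
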